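# Near-optimal prediction and identification of partially observed linear dynamical systems under process noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The input-output behavior of a linear system of order $d$, with $p$ inputs and outputs in total, has $O(dp)$ degrees of freedom however long its memory is. Lee showed that without process noise it can be learned from a trajectory of length $T$ with squared error $\widetilde O(dp/T)$, and asked for an efficient algorithm that avoids polynomial dependence on the memory when process noise is present. We give one. It predicts the output with excess error $\widetilde O(dp/T)$ relative to the Kalman filter. It also learns the first $\widetilde\Omega(T/(dp))$ terms of the impulse response with squared error $\widetilde O(dp/T)$ in the norm weighted by the inverse noise covariance. Neither bound involves the memory of the system or of its Kalman filter, and marginally stable systems are covered. Both rates are optimal up to logarithmic factors, and the weighting cannot be dropped. The algorithm is a long autoregression with a multi-scale, covariance-weighted Hankel nuclear norm penalty.

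## 1 Introduction

We study how to learn an unknown linear time-invariant system
$$
x(t)=Ax(t-1)+Bu(t-1)+\xi(t),\qquad y(t)=Cx(t)+Du(t)+\eta(t) \tag{1}
$$
from one trajectory of inputs $u(t)\in\mathbb R^{d_u}$ and outputs $y(t)\in\mathbb R^{d_y}$. The state $x(t)\in\mathbb R^d$ is hidden. The process noise $\xi(t)\sim N(0,\Sigma_x)$ and observation noise $\eta(t)\sim N(0,\Sigma_y)$ are independent iid sequences. Put $p=d_u+d_y$, and let $F^*(0)=D$, $F^*(t)=CA^{t-1}B$ be the impulse response.

A system of small order can have a very long memory $m\approx 1/(1-\rho(A))$. Least squares then has to fit $m$ lags, and its error grows with $m$. Lee [Lee22, Theorem 2.2] removed this loss by de-noising Hankel matrices at several scales. For stable systems and $T=\widetilde\Omega(md_u)$, he obtained, up to truncation terms,
$$
\|\widetilde F-F^*\|_{\mathsf F}^2=\widetilde O\Big(\frac{\sigma^2dp}{T}\Big),\qquad \sigma^2=\|\Sigma_y\|+m\|\Sigma_x\|\,\|(C,CA,\dots,CA^{m-1})\|^2. \tag{2}
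$$
This is nearly optimal when $\Sigma_x=0$. With process noise, $\sigma^2$ is typically of order $m^2$. Lee poses the removal of this dependence as an open problem, and also leaves open the marginally stable case $\rho(A)=1$.

**Question:** Under process noise, can a polynomial-time algorithm learn the system at a rate determined by its order rather than its memory?

The answer depends on how the error is measured. In the unweighted norm of (2), we show that no estimator can beat $m^2/T$, even for a scalar system. The reason is that process noise is concentrated at the frequencies where the system resonates. Once errors are measured relative to the noise, the answer is yes: we obtain the rate $\widetilde O(dp/T)$ for both identification and prediction. The prediction guarantee starts after $\widetilde O(dp)$ samples, even if the memory is longer than the whole trajectory.

Following a suggestion in [Lee22], we regress on past outputs as well as inputs. These regressors are strongly correlated, so low-rank structure has to be used in an unknown and badly conditioned norm. Our main observation is that, in any window of time, all but $O(d)$ linear combinations of the data are exactly independent of everything outside the window. The best predictor vanishes on these *interior* directions, and they concentrate whether or not the system mixes. The remaining directions are few enough to be handled by counting dimensions.

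### 1.1 Notation

**Norms.** We write $\|\cdot\|$, $\|\cdot\|_{\mathsf F}$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. For a sequence $F$, $\|F\|_{\mathsf F}^2=\sum_t\|F(t)\|_{\mathsf F}^2$ is the squared $\mathcal H_2$ norm, and $\|F\|_{\mathcal H_\infty}$ is the largest operator norm of its Fourier transform.

**Matrices.** $F_{a:b}$ is the vertical stack of $F(a),\dots,F(b)$. Convolution is $*$, and $\operatorname{Toep}(F)$ is the lower triangular block matrix of convolution with $F$. Intervals of times and lags consist of integers. For $X=(X_0,X_1,\dots)$ with blocks of $p$ columns and an interval $W$, let $X_W=(X_j)_{j\in W}$.

**Regressors.** Let $z_t=(y(t-1);u(t))\in\mathbb R^p$ and $Z_t^\ell=(z_t;z_{t-1};\dots;z_{t-\ell+1})$.

**Constants.** $K$ and $c$ are positive absolute constants that may change between occurrences. They do not depend on the constants $K_0,K_1$ below. We choose $K_0$ large first and then $K_1$. Constants in $O(\cdot)$ may depend on $K_0$ but not on $K_1$.

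## 2 Main results

**Problem 2.1.** Run (1) from $x(0)=0$ with iid inputs $u(t)\sim N(0,I)$, independent of the noise. Let $T$ be a multiple of 4. Assume $\operatorname{rank}D\le d$ and, for some $\kappa\ge2$,
$$
\|B\|,\|C\|,\|D\|,\|\Sigma_x\|,\|\Sigma_y\|,\|\Sigma_y^{-1}\|\le\kappa,\qquad \|A^t\|\le\kappa e^{t/T}\quad\text{for all }t\ge0 .
$$
There are two tasks.

- *Identification.* From the data at times $[0,T)$, estimate $F^*(0),\dots,F^*(M-1)$.
- *Prediction.* For each $t\in[T,2T)$, predict $y(t)$ from $\mathcal F_t=\sigma(u_{0:t},y_{0:t-1})$.

Our bounds depend on $\kappa$ only through $\log\kappa$. Eigenvalues may lie anywhere in the closed unit disc. If $\|A^t\|\le\kappa_0(1+t)^{k-1}$, as for Jordan blocks of size $k$ on the unit circle, the condition on $A$ holds with $\log\kappa=O(\log\kappa_0+k\log(kT))$. We do not assume observability or controllability.

The benchmark for prediction is the Kalman filter of the true system, $y^*(t)=\mathbb E[y(t)\mid\mathcal F_t]$. Its innovations $e_t=y(t)-y^*(t)$ have covariance $R_t$. For identification, let $y_0=y-F^**u$ be the part of the output caused by noise, and let
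$$
S=\operatorname{Cov}\big((y_0)_{T:T+M-1}\mid (y_0)_{0:T-1}\big).
$$
This is the covariance of the noise against which an impulse applied at time $T$ would be observed. Without process noise, $R_t=\Sigma_y$ and $S=I_M\otimes\Sigma_y$.

| Method | Task | Dependence on memory under process noise |
|---|---|---|
| Multi-scale SVD [Lee22] | identification | factor $\sigma^2$ in (2), typically $m^2$ |
| Online least squares [GLS+20, TP23, QZ25] | prediction | polynomial in the memory of the Kalman filter |
| SLIP [RJR20] | prediction | none, if the Kalman filter has real eigenvalues |
| Theorem 2.2 | both | none, with errors normalized by $S$ and $R_t$ |

Algorithm 1 fits an autoregression whose length $L$ is almost as large as the data allow. For a power of two $\ell\le L$, let $\mathcal W_\ell$ be the set of intervals $[j,j+\ell)\subseteq[0,L)$ with $j<\ell$ or $j>L-2\ell$. There are at most $2\ell$ of them. For $X\in\mathbb R^{d_y\times Lp}$, let $H_\ell(X)$ be the vertical stack of the $X_W$ with $W\in\mathcal W_\ell$. It consists of block Hankel matrices taken from the two ends of $X$. Write $Z_t=Z_t^L$, $\mathcal T_1=[T/2,T)$ and $\mathcal T_2=[3T/4,T)$.

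> **Algorithm 1: Autoregression with a weighted multi-scale Hankel penalty**
>
> **Input:** $T$, horizon $M$, parameter $\Lambda$.
>
> 1. Let $L$ be the largest power of two that is at most $T/(K_0p\Lambda^2)$.
> 2. Regress $y(t)$ on $Z_t$ over $\mathcal T_1$ by least squares. Let $\widehat R$ be the average outer product of the residuals.
> 3. Let $V'=\sum_{t\in\mathcal T_2}Z_t^{2L}(Z_t^{2L})^\top$. Let $N_\ell$ be the inverse of the principal submatrix of $(V')^{-1}$ on the lags $[L,L+\ell)$, and set
> $$\operatorname{pen}(X)=\sum_{\ell=1,2,4,\dots,L}\ell^{-1/2}\big\|H_\ell(X)N_\ell^{1/2}\big\|_* .$$
> 4. Solve the convex program
> $$\widehat P=\operatorname*{argmin}_X\ \frac12\sum_{t\in\mathcal T_1}\big\|\widehat R^{-1/2}(y(t)-XZ_t)\big\|^2+K_0\Lambda\sqrt p\,\operatorname{pen}(\widehat R^{-1/2}X).$$
> 5. Split $\widehat P_j=(\widehat P_j^y,\widehat P_j^u)$. Set $\widetilde F(t)=\widehat P_t^u+\sum_{j<t}\widehat P^y_j\widetilde F(t-1-j)$ for $0\le t<M$, and $\widetilde F(t)=0$ for $t\ge M$.
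>
> **Output:** $\widehat P$ and $\widetilde F$.

A system that has not mixed can later move in directions that were weakly excited during training. Algorithm 2 detects these directions and corrects $\widehat P$ on them by ridge regression.

> **Algorithm 2: Prediction**
>
> Let $V=\sum_{t\in\mathcal T_1}Z_tZ_t^\top$ and $Q_T=I$. For $t=T,\dots,2T-1$:
>
> 1. Set $\phi_t=V^{-1/2}Z_t$, $\psi_t=(I-Q_t)\phi_t$ and $U_t=I+\sum_{T\le s<t}\psi_s\psi_s^\top$.
> 2. Predict $\widehat y(t)=\widehat PZ_t+\sum_{T\le s<t}(y(s)-\widehat PZ_s)\psi_s^\top U_t^{-1}\psi_t$.
> 3. Let $\Phi_{t+1}=\sum_{T\le s\le t}\phi_s\phi_s^\top$. Obtain $Q_{t+1}$ by subtracting from $Q_t$ the projection onto the eigenspaces of $Q_t\Phi_{t+1}Q_t$ with eigenvalue above 16.

Both algorithms run in polynomial time. Step 4 of Algorithm 1 is a semidefinite program, and additive accuracy 1 in its objective is enough for the proof. Neither algorithm needs the order, the memory or the noise covariances.

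**Theorem 2.2.** *There are absolute constants $K_0,K_1$ with the following property. In Problem 2.1, let $0<\delta\le1/2$, $\Lambda\ge\log(\kappa T/\delta)$ and*
$$
\varepsilon^2=\frac{d(d_u+d_y)\Lambda^4}{T}.
$$
*Suppose $1\le M\le 1/(K_1\varepsilon^2)$. Then with probability at least $1-\delta$:*

*(a) Algorithm 1 satisfies*
$$
\big\|S^{-1/2}(\widetilde F-F^*)_{0:M-1}\big\|_{\mathsf F}^2=O(\varepsilon^2).
$$
*In particular, $\|\widetilde F-F^*\|_{\mathsf F}\le O(\|S\|^{1/2}\varepsilon)+\|F^*\mathbb 1_{[M,\infty)}\|_{\mathsf F}$.*

*(b) Algorithm 2 satisfies*
$$
\frac1T\sum_{t=T}^{2T-1}\big\|R_t^{-1/2}(\widehat y(t)-y^*(t))\big\|^2=O(\varepsilon^2).
$$

Part (b) does not involve $M$, so it only needs $T\ge K_1dp\Lambda^4$. Restarting whenever $T$ doubles gives cumulative excess error $O(dp\Lambda^5)$ after this burn-in, with $\Lambda$ chosen for the final time.

For an example, take the scalar system
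$$
A=a=1-1/m,\qquad B=C=\Sigma_x=\Sigma_y=1,\qquad D=0. \tag{3}
$$
Here $y_0(t)-ay_0(t-1)=\xi(t)+\eta(t)-a\eta(t-1)$ has variance at most 3 and spectral density at most 5. So part (b) gives excess prediction error $\widetilde O(1/T)$. With $\Delta=F^*-\widetilde F$, part (a) gives $\sum_{t<M}|\Delta(t)-a\Delta(t-1)|^2=\widetilde O(1/T)$, whereas (2) bounds this sum by $\widetilde O(m^2/T)$. Both of our bounds hold for every $m$, including $m=\infty$.

**Remark 1 (unweighted error).** For stable systems, $\|S\|\le\nu^2:=\|\Sigma_y\|+\|(CA^t\Sigma_x^{1/2})_{t\ge0}\|_{\mathcal H_\infty}^2$. By Cauchy–Schwarz, $\nu\le\sigma$ up to a truncation term, so (a) implies the rate in (2). The gap can be large. For $A=\operatorname{diag}(0,1-1/m)$, $C=(1,1)$, $\Sigma_x=\operatorname{diag}(1,0)$ and $\Sigma_y=1$, we have $\nu^2=2$, while $\sigma^2$ has order $m^2$. The weighted bound says more than this consequence, because it charges each direction only for its own noise level.

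**Remark 2 (costs).** When $\Sigma_x=0$, Lee's bound has fewer logarithmic factors. It also covers $m$ lags with $\widetilde O(md_u)$ samples, while (a) uses $\widetilde O(mdp)$.

We prove part (a) in Section 4 and part (b) in Appendix B. Appendix C shows that $dp/T$ is optimal in both parts, and that the unweighted squared error for systems like (3) is $\Omega(m^2/T)$.

## 3 Related work

### 3.1 Subspace identification

Oymak and Ozay [OO19] analyzed least squares followed by the Ho–Kalman algorithm. Hankel nuclear norm penalties for regression on inputs are analyzed in [SOF22, DM22], and were proposed for long autoregressions in [HWR12]. Marginally stable systems are identified in [SBR19, BLMY23], with bounds that depend on additional spectral or conditioning parameters. Ostrovskii [Ost24] gives nearly optimal de-noising of solutions of an unknown linear recurrence in white noise.

The closest work is [Lee22]. We take from it the use of geometrically growing Hankel matrices and the suggestion of a weighted low-rank step in a regression on inputs and outputs. Lemma 4.4 follows the usual analysis of nuclear norm penalties [NW11].

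#### 3.1.1 Linear regression with correlated inputs

The covariance bounds of [OO19, Lee22] concern windows of white inputs. For windows of outputs, the persistence-of-excitation bounds in [TP23, QZ25] need $T\gtrsim L(p+d)$. In our argument, that restriction would give the rate $d(p+d)/T$. Lemma A.2 needs only $T=\widetilde\Omega(Lp)$.

### 3.2 Improper learning using autoregressive methods

Online least squares has polylogarithmic regret against the Kalman filter [TP23, QZ25]; see also [GLS+20]. These methods use a window proportional to the memory of the filter, and their bounds are polynomial in its length. SLIP [RJR20] avoids this when the filter has real eigenvalues. The recent results [MH26, RAH26] allow complex eigenvalues but concern noiseless systems. We know of no earlier polynomial-time method with a memory-free $\widetilde O(1/T)$ rate for general Kalman filters.

We borrow several tools. Bounding the loss of a finite window by mutual information is due to Sharan et al. [SKLV18]; see [SC26] for continuous states. Scalar filters that cancel the modes of $A$ appear in [SBR19, TP23], and we analyze ours with a Blaschke product as in [Nik06]. The deflation step of Algorithm 2 is a form of online PCA [KL15], and the ridge analysis follows [AW01].

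## 4 Proof of main theorem

We say that a basic event holds *with high probability* (whp) if it fails with probability at most $e^{-10\Lambda}$, and we use the same term for intersections of such events. The proof uses at most $KT^2$ basic events, so the total failure probability is at most $\delta$. The hypotheses give
$$
Lp\Lambda^2\le T/K_0,\qquad d\Lambda^2/L\le2K_0\varepsilon^2,\qquad M\varepsilon^2\le1/K_1 .
$$
In particular $M\le L$.

Add an independent dummy output $y(-1)=\eta(-1)$, which the algorithms never use. Let $w_t$ be the standard gaussian vector generating $(u(t),\eta(t-1),\xi(t+1))$. Put $s_0=0$ and $s_t=(x(t);Cx(t-1)+Du(t-1))$. Then
$$
s_{t+1}=\mathsf As_t+\mathsf Bw_t,\qquad z_t=\mathsf Cs_t+\mathsf Dw_t
$$
for fixed matrices. Since $\operatorname{rank}D\le d$, the state $s_t$ lies in a space of dimension $n\le3d$. The four matrices have norm at most $e^{K\Lambda}$, and
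$$
\|\mathsf A^t\|\le e^{K\Lambda+t/T},\qquad e^{-K\Lambda}I\preceq\operatorname{Cov}(z_{0:3T})\preceq e^{K\Lambda}I. \tag{4}
$$
For the lower bound, note that $(y_0,u)$ has covariance at least $I/\kappa$ and is obtained from $(y,u)$ by a linear map of norm at most $e^{K\Lambda}$.

For $t\ge\ell-1$ and $\bar w=w_{t-\ell+1:t}$, write
$$
Z_t^\ell=\mathcal O_\ell s_{t-\ell+1}+\mathcal M_\ell\bar w,\qquad s_{t+1}=\mathsf A^\ell s_{t-\ell+1}+\mathcal C_\ell\bar w .
$$
Define the *interior subspace*
$$
\mathcal I_\ell=\{v\in\mathbb R^{\ell p}:v^\top\mathcal O_\ell=0,\ v^\top\mathcal M_\ell\mathcal C_\ell^\top=0\}.
$$
Thus $v\in\mathcal I_\ell$ when $v^\top Z^\ell_t$ does not depend on the state entering the window and is uncorrelated with the state leaving it. The codimension is at most $2n$.

Let the rows of $E_\ell$ be a basis of $\mathcal I_\ell$ for which $\zeta_t^\ell:=E_\ell Z_t^\ell\sim N(0,I)$. Put $J_\ell=\mathbb E[Z_t^\ell(\zeta_t^\ell)^\top]$. This matrix does not depend on $t$, and $E_\ell J_\ell=I$.

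We compare $\widehat P$ with the matrix $P$ defined by $PZ_{2T}=\mathbb E[y(2T)\mid Z_{2T}]$.

**Lemma 4.1 (Interior directions).**

1. *$\zeta_t^\ell$ is independent of $(z_s)_{s\notin(t-\ell,t]}$. In particular, the interior variables of disjoint windows are independent.*
2. *Padding an interior vector with zero blocks on either side gives an interior vector.*
3. *$P_WJ_\ell=0$ for every interval $W\subseteq[0,L)$ of length $\ell$. Hence $\operatorname{rank}H_\ell(P)\le2n$.*

*Proof.* The variable $\zeta^\ell_t$ is a function of $\bar w$ and is uncorrelated with $s_{t+1}$. Earlier $z_s$ are functions of earlier noise. Later $z_s$ and later states are functions of $s_{t+1}$ and later noise. Earlier states affect the window only through $s_{t-\ell+1}$. These facts give 1 and 2.

Let $W=[j,j+\ell)$. The residual $y(2T)-PZ_{2T}$ is uncorrelated with $\zeta^\ell_{2T-j}$. By 1, so are $y(2T)$ and all blocks of $Z_{2T}$ outside $W$. What remains is $P_WJ_\ell=0$. Finally, $J_\ell$ has rank at least $\ell p-2n$. ∎

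Next we show that $P$ is close to the Kalman filter, however long the filter's memory is. Put $R=R_{L-1}$ and $b_t=y^*(t)-PZ_t$.

**Lemma 4.2.** *For $T/2\le t<2T$, we have $R\preceq R_t\preceq2R$ and $\mathbb E\|R^{-1/2}b_t\|^2\le Kd\Lambda/L$. Whp, $\sum_{t=T/2}^{2T-1}\|R^{-1/2}b_t\|^2=O(T\varepsilon^2)$.*

*Proof.* The matrix $\operatorname{Cov}(s_t)$ is nondecreasing in $t$. The error of a fixed linear predictor of $y(t)$ from $Z_t^k$ is a fixed linear function of $s_{t-k+1}$, plus an independent term whose law does not depend on $t$. So its covariance is nondecreasing in $t$, and so is $\operatorname{Cov}(y(t)\mid Z_t^k)$.

By time invariance, $\operatorname{Cov}(y(t)\mid Z_t^k,s_{t-k+1})=R_{k-1}$. Conditioning also on earlier data does not change this matrix. Hence $R_t$ is nondecreasing.

Let $\bar R=\operatorname{Cov}(y(2T)\mid Z_{2T})\succeq R$. For $1\le k\le L$ and $t=2T+k-1$, we have $\bar R\preceq\operatorname{Cov}(y(t)\mid Z_t^k)$ and $R\succeq R_{k-1}$. In terms of mutual information, this gives
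$$
\tfrac12\log\det(R^{-1}\bar R)\le \operatorname{MI}(s_{2T};y(t)\mid z_{2T:t})\le\operatorname{MI}(s_{2T};z_{t+1}\mid z_{2T:t}).
$$
By the chain rule, the right sides sum over $k$ to at most $\operatorname{MI}(s_{2T};z_{2T:2T+L})$. By (4), this is
$$
\tfrac12\log\det\big(I_n+\operatorname{Cov}(s_{2T})\,\mathcal O_{L+1}^\top\operatorname{Cov}(Z_L^{L+1})^{-1}\mathcal O_{L+1}\big)\le Kd\Lambda .
$$
So $\log\det(R^{-1}\bar R)\le Kd\Lambda/L\le1/2$. It follows that $\bar R\preceq2R$ and $\operatorname{tr}(R^{-1}\bar R-I)\le Kd\Lambda/L$.

For $t$ in the stated range, $\operatorname{Cov}(b_t)+R_t=\operatorname{Cov}(y(t)-PZ_t)\preceq\bar R$ and $R_t\succeq R$. This proves the first two claims. The last follows from Theorem D.1. ∎

The next lemma collects the facts we need about the regression. It is proved in Appendix A. Write $\|X\|_V^2=\sum_{t\in\mathcal T_1}\|XZ_t\|^2$.

**Lemma 4.3.** *There are deterministic reals $q_0=1,q_1,\dots,q_{L-1}$ with $\sum_{j\ge1}q_j^2\le Kd\Lambda/L$ such that the following hold whp.*

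1. *The filtered regressors $\bar Z_t=\sum_{j<L}q_jZ_{t-j}$ satisfy $\operatorname{Cov}(\bar Z_t)\preceq KV/T$ for $T\le t<2T$.*
2. *$R/4\preceq\widehat R\preceq4R$.*
3. *For all $X\in\mathbb R^{d_y\times Lp}$,*
$$
\sum_{t\in\mathcal T_1}\langle R^{-1/2}e_t,XZ_t\rangle\le K\Lambda\sqrt p\,\big(\operatorname{pen}(X)+\sqrt d\,\|X\|_V\big).
$$

Both parts of the theorem rest on the following in-sample bound.

**Lemma 4.4.** *Whp, $\|R^{-1/2}(\widehat P-P)\|_V^2=O(T\varepsilon^2)$.*

*Proof.* The matrix $N_\ell$ is a Schur complement. That is, $v^\top N_\ell v$ is the minimum of $\tilde v^\top V'\tilde v$ over vectors $\tilde v$ that equal $v$ on the lags $[L,L+\ell)$. For any $X$ and $W=[j,j+\ell)$, delaying $X$ by $L-j$ lags gives such an extension of each row of $X_W$. Since $\mathcal T_2-(L-j)\subseteq\mathcal T_1$, we get $\|X_WN_\ell^{1/2}\|_{\mathsf F}\le\|X\|_V$. Therefore
$$
\|H_\ell(X)N_\ell^{1/2}\|_{\mathsf F}\le\sqrt{2\ell}\,\|X\|_V. \tag{5}
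$$

If $G$ has rank at most $r$, then $\|G+Y\|_*\ge\|G\|_*+\|Y\|_*-2\sqrt{2r}\|Y\|_{\mathsf F}$. To see this, let $Y'$ be $Y$ with the row and column spaces of $G$ projected out. Then $\|G+Y'\|_*=\|G\|_*+\|Y'\|_*$, while $Y-Y'$ has rank at most $2r$ and Frobenius norm at most $\|Y\|_{\mathsf F}$.

Put $P'=\widehat R^{-1/2}P$ and $X=\widehat R^{-1/2}(\widehat P-P)$. There are at most $K\Lambda$ scales, so Lemma 4.1(3) and (5) give
$$
\operatorname{pen}(P')-\operatorname{pen}(P'+X)\le K\sqrt d\,\Lambda\|X\|_V-\operatorname{pen}(X).
$$
Compare the objective at $\widehat P$ and at $P$, using $y(t)=PZ_t+b_t+e_t$:
$$
\tfrac12\|X\|_V^2\le\sum_{t\in\mathcal T_1}\langle\widehat R^{-1/2}(b_t+e_t),XZ_t\rangle+K_0\Lambda\sqrt p\,\big(K\sqrt d\,\Lambda\|X\|_V-\operatorname{pen}(X)\big).
$$
By Lemmas 4.2 and 4.3(2), the terms with $b_t$ contribute $O(\sqrt T\varepsilon)\|X\|_V$. For the terms with $e_t$, apply Lemma 4.3(3) to $R^{1/2}\widehat R^{-1/2}X$. Its penalty and $V$-norm are at most twice those of $X$.

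For large $K_0$, the total coefficient of $\operatorname{pen}(X)$ is negative. Since $\sqrt{dp}\,\Lambda^2=\sqrt T\varepsilon$, we obtain $\|X\|_V=O(\sqrt T\varepsilon)$. Lemma 4.3(2) finishes the proof. ∎

*Proof of Theorem 2.2(a).* Fix a trajectory on which Lemmas 4.3 and 4.4 hold, and regard $\widehat P$ and $X=\widehat P-P$ as constants. All random variables below belong to an independent trajectory. The two lemmas give
$$
\mathbb E\|R^{-1/2}X\bar Z_t\|^2=O(\varepsilon^2)\qquad(T\le t<2T). \tag{6}
$$
Toeplitz matrices in this proof have $M$ block rows. Since $\sum_{1\le j<M}|q_j|\le(KMd\Lambda/L)^{1/2}\le1/2$, we have $\|\operatorname{Toep}(q)^{-1}\|\le2$.

Let $a(0)=I$ and $a(j+1)=-\widehat P_j^y$. Put $\Delta=F^*-\widetilde F$ and $G=\operatorname{Toep}(R^{-1/2}a)$. We show that $G\Delta_{0:M-1}$ is small, and then that $G^\top G$ dominates $S^{-1}/4$.

*Step 1.* By construction, $a*\widetilde F=\widehat P^u$ on $[0,M)$. Expand the residual $r_t=y(t)-\widehat PZ_t$ in the independent variables $u,\xi,\eta$. For $j<M$, the coefficient of $u(t-j)$ is $(a*F^*)(j)-\widehat P_j^u=(a*\Delta)(j)$.

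The corresponding coefficient of $y(t)-PZ_t$ does not depend on $t$. It is zero, because at $t=2T$ this residual is uncorrelated with $Z_t$. So the coefficient of $u(T-j)$ in $X\bar Z_T$ is $-(q*a*\Delta)(j)$. By (6) and the bound on $\operatorname{Toep}(q)^{-1}$,
$$
\|G\Delta_{0:M-1}\|_{\mathsf F}^2=O(\varepsilon^2). \tag{7}
$$

*Step 2.* For a random vector $g$, let $g^\circ$ be $g$ minus its conditional mean given all inputs and $y_{0:T-1}$. This operation does not increase second moments. Stack the identities
$$
R^{-1/2}r_t^\circ=R^{-1/2}e_t+R^{-1/2}b_t^\circ-R^{-1/2}XZ_t^\circ,\qquad T\le t<T+M.
$$
The left side has covariance $GSG^\top$. The first term on the right has covariance at least $I$. The second has mean squared norm $O(M\varepsilon^2)$ by Lemma 4.2.

For the third, note that $Z_t^\circ=0$ for $t\le T$. So the stack of the $X\bar Z_t^\circ$ is $\operatorname{Toep}(q)$ applied to the stack of the $XZ_t^\circ$. By (6), the third term also has mean squared norm $O(M\varepsilon^2)$.

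Since $M\varepsilon^2\le1/K_1$, every unit linear functional of the left side has standard deviation at least $1/2$. Thus $GSG^\top\succeq I/4$. As $G$ is invertible, $S^{-1}\preceq4G^\top G$, and (7) gives the result. ∎

## 5 Open problems

**Longer horizons.** Does part (a) hold with $M$ of order $T/p$, up to logarithms?

**Logarithmic factors.** We have not optimized the power of $\Lambda$. It matters most for large Jordan blocks on the unit circle, whose size enters $\Lambda$ linearly.

**More general noise and inputs.** Lemma A.2 splits a gaussian process into independent parts. Sub-gaussian noise, or inputs chosen by a controller, would need a different argument.

## References

[APS11] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.

[AW01] K. Azoury, M. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning* 43, 2001.

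[BLMY23] A. Bakshi, A. Liu, A. Moitra, M. Yau. A new approach to learning linear dynamical systems. STOC, 2023.

[DM22] B. Djehiche, O. Mazhar. Efficient learning of hidden state LTI state space models of unknown order. arXiv:2202.01625.

[GLS+20] U. Ghai, H. Lee, K. Singh, C. Zhang, Y. Zhang. No-regret prediction in marginally stable systems. COLT, 2020.

[HWR12] H. Hjalmarsson, J. Welsh, C. Rojas. Identification of Box–Jenkins models using structured ARX models and nuclear norm relaxation. IFAC SYSID, 2012.

[KL15] Z. Karnin, E. Liberty. Online PCA with spectral bounds. COLT, 2015.

[Lee22] H. Lee. Improved rates for prediction and identification of partially observed linear dynamical systems. ALT, 2022. Numbering follows arXiv:2011.10006.

[MH26] A. Marsden, E. Hazan. The power of second order methods for sequence preconditioning. arXiv:2605.08390.

[Nik06] N. Nikolski. Condition numbers of large matrices and analytic capacities. *St. Petersburg Math. J.* 17, 2006.

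[NW11] S. Negahban, M. Wainwright. Estimation of (near) low-rank matrices with noise and high-dimensional scaling. *Ann. Statist.* 39, 2011.

[OO19] S. Oymak, N. Ozay. Non-asymptotic identification of LTI systems from a single trajectory. ACC, 2019.

[Ost24] D. Ostrovskii. Near-optimal and tractable estimation under shift-invariance. arXiv:2411.03383.

[QZ25] J. Qian, Y. Zheng. Model-free online learning for the Kalman filter: forgetting factor and logarithmic regret. arXiv:2505.08982.

[RAH26] Y. Ran-Milo, A. Assos, E. Hazan. A memory efficient unified algorithm for online learning of linear dynamical systems. arXiv:2607.02050.

[RJR20] P. Rashidinejad, J. Jiao, S. Russell. SLIP: Learning to predict in unknown dynamical systems with long-term memory. NeurIPS, 2020.

[SBR19] M. Simchowitz, R. Boczar, B. Recht. Learning linear dynamical systems with semi-parametric least squares. COLT, 2019.

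[SC26] Short-context prediction in continuous-state dynamical systems. arXiv:2612.21956.

[SKLV18] V. Sharan, S. Kakade, P. Liang, G. Valiant. Prediction with a short memory. STOC, 2018.

[SOF22] Y. Sun, S. Oymak, M. Fazel. System identification via nuclear norm regularization. arXiv:2203.16673.

[TP23] A. Tsiamis, G. Pappas. Online learning of the Kalman filter with logarithmic regret. *IEEE Trans. Automat. Control* 68, 2023.

[Tro11] J. Tropp. Freedman's inequality for matrix martingales. *Electron. Commun. Probab.* 16, 2011.

[Tro12] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.

## A Linear regression on inputs and outputs

This appendix proves Lemma 4.3.

### A.1 Lower bounding the sample covariance matrix

Call a centered stationary gaussian sequence $\zeta_t\in\mathbb R^N$ *$k$-thin* if:

- $\operatorname{Cov}(\zeta_t)=I$;
- $\zeta_s$ and $\zeta_t$ are independent when $|s-t|\ge k$;
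- its spectral density $f(\omega)$, $\omega\in[0,1]$, has rank at most $p$ everywhere.

The first two conditions give $\|f\|\le2k$. Hence $\operatorname{tr}f\le2kp$, and $N=\int\operatorname{tr}f\le2kp$.

The sequence $\zeta^\ell_t$ is $\ell$-thin. Indeed, it is a moving average of $w$ of length $\ell$. Near the origin, its polynomial transfer function factors through that of $z$, which has $p$ rows. So its minors of order $p+1$ vanish identically.

**Lemma A.1.** *Let $\zeta$ be $k$-thin with $k\le6L$, and let $\mathcal T$ be an interval with $T/4\le|\mathcal T|\le T$. Whp, $\frac12|\mathcal T|I\preceq\sum_{t\in\mathcal T}\zeta_t\zeta_t^\top\preceq2|\mathcal T|I$.*

*Proof.* Cut $\mathcal T$ into blocks of length $k$, the last possibly shorter. Let $G_i$ have as columns the $\zeta_t$ in block $i$. Then $\|\mathbb EG_iG_i^\top\|\le k$, and $\mathbb EG_i^\top G_i$ is Toeplitz with symbol $\operatorname{tr}f\le2kp$.

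Put $Y_i=G_iG_i^\top\mathbb 1\{\|G_i\|^2\le Kkp\Lambda\}$. By Theorem D.1, whp $Y_i=G_iG_i^\top$ for all $i$. Integrating the same tail bound gives $\|\mathbb EY_i-\mathbb EG_iG_i^\top\|\le1/10$.

The even blocks are independent, as are the odd blocks, and each family covers at least a third of $\mathcal T$. Apply Theorem D.2 to each family. The exponent in the failure probability is at least $cT/(kp\Lambda)\ge cK_0\Lambda$. ∎

The next lemma needs neither stationarity nor mixing of $z$.

**Lemma A.2.** *Let $z'$ be a centered stationary gaussian sequence in $\mathbb R^p$ whose terms at distance at least $4L$ are independent. Suppose $\operatorname{Cov}(z'_{4L:T})\preceq\operatorname{Cov}(z_{4L:T})$. Let $\ell\le2L$, let $\Sigma'$ be the covariance of $(z'_t;\dots;z'_{t-\ell+1})$, and let $\mathcal T\in\{\mathcal T_1,\mathcal T_2\}$. Then whp*
$$
\sum_{t\in\mathcal T}Z^\ell_t(Z^\ell_t)^\top\succeq cT(\Sigma'+e^{-K\Lambda}I).
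$$

*Proof.* Add independent white noise of variance $e^{-K\Lambda}$ to $z'$ and divide by $\sqrt2$. By (4), the hypothesis still holds. So it suffices to prove the lower bound $cT\Sigma'$ when $\Sigma'\succeq e^{-K\Lambda}I$.

On $[4L,T]$, realize $z=z'+z''$ with $z''$ gaussian and independent of $z'$. Condition on $z''$, which whp has norm at most $e^{K\Lambda}$. Let $\mathbf Z'$ and $\mathbf Z''$ have as columns the length-$\ell$ windows of $z'$ and $z''$ at times in $\mathcal T$, multiplied by $(\Sigma')^{-1/2}$. The columns of $\mathbf Z'$ form a $k$-thin sequence with $k=6L$. Let $f$ be its spectral density.

Let $Q$ project onto the right singular vectors of $\mathbf Z''$ with singular value above 1. By Lemma A.1, for all unit $v$,
$$
\|v^\top(\mathbf Z'+\mathbf Z'')\|\ge\|v^\top(\mathbf Z'+\mathbf Z'')(I-Q)\|\ge\sqrt{T/8}-\|\mathbf Z'Q\|-1. \tag{8}
$$
It remains to bound the gaussian matrix $G=\mathbf Z'Q$.

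Put $\theta=e^{2\pi i\omega}$ and $\chi_\omega=(\theta^t)_{t\in\mathcal T}$. We claim that on every arc $\mathcal A$ of length $1/k$,
$$
\int_{\mathcal A}\|Q\chi_\omega\|^2d\omega\le Kp\Lambda. \tag{9}
$$
With $\mathcal T=[t_0,T)$ and $0\le j<\ell$,
$$
\sum_{t\in\mathcal T}z''_{t-j}\theta^t=\theta^j\sum_{t\in\mathcal T}z''_t\theta^t+\theta^{t_0}\sum_{0\le s<j}z''_{t_0-j+s}\theta^s-\theta^T\sum_{0\le s<j}z''_{T-j+s}\theta^s .
$$
Hence $\mathbf Z''\chi_\omega=\Psi(\omega)\gamma(\omega)$, where $\gamma=(\sum_tz_t''\theta^t;\theta^{t_0};\theta^T)\in\mathbb C^{p+2}$ and $\Psi$ is a matrix polynomial in $\theta$ of degree less than $\ell$. The vector $\gamma$ and the coefficients of $\Psi$ have norm at most $e^{K\Lambda}$.

Expand $\Psi$ in $\omega$ about the center of $\mathcal A$. Keeping $r$ terms changes $\Psi\gamma$ on $\mathcal A$ by at most $e^{K\Lambda}\pi^r/r!$, which is at most 1 when $r$ is a large multiple of $\Lambda$. So on $\mathcal A$, the vector $\mathbf Z''\chi_\omega$ is within distance 1 of a fixed subspace of dimension at most $r(p+2)$.

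The same holds for $Q\chi_\omega$, since $Q$ equals $\mathbf Z''$ multiplied on the left by a contraction. If $\Pi$ projects onto the resulting subspace, then $\int_0^1\|\Pi Q\chi_\omega\|^2d\omega=\|\Pi Q\|_{\mathsf F}^2\le r(p+2)$. This proves (9).

For unit $v$, the function $g=v^\top fv$ is a nonnegative trigonometric polynomial of degree less than $k$ with integral 1. Bernstein's inequality in $L^1$ gives $\int|g'|\le2\pi k$. Split $[0,1]$ into $k$ arcs and use $\sup_{\mathcal A}g\le k\int_{\mathcal A}g+\int_{\mathcal A}|g'|$. By (9),
$$
v^\top\mathbb E[GG^\top]v=\int_0^1g(\omega)\|Q\chi_\omega\|^2d\omega\le Kkp\Lambda .
$$
Also $\|\mathbb EG^\top G\|\le\sup\operatorname{tr}f\le2kp$. By Theorem D.1, whp $\|G\|^2\le Kkp\Lambda^2\le KT/K_0$. Substitute this in (8). ∎

**Corollary A.3.** *Let $\ell\in\{L,2L\}$ and $\mathcal T\in\{\mathcal T_1,\mathcal T_2\}$. Whp, for all $X$ and all families $\pi$ of disjoint subintervals of $[0,\ell)$,*
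$$
\sum_{t\in\mathcal T}\|XZ_t^\ell\|^2\ge cT\sum_{W\in\pi}\|X_WJ_{|W|}\|_{\mathsf F}^2+e^{-K\Lambda}\|X\|_{\mathsf F}^2 .
$$
*In particular, whp $N_k\succeq cTJ_kJ_k^\top$ at every scale $k$, and $e^{-K\Lambda}I\preceq V\preceq e^{K\Lambda}I$.*

*Proof.* For each time interval $U\subset\mathbb Z$ of length $4L$, take an independent copy of $J_{4L}\zeta^{4L}$, viewed as a signal supported on $U$. Let $z'$ be the sum of these signals divided by $\sqrt{4L}$. It is stationary, and terms at distance at least $4L$ are independent.

For $U\subset[0,\infty)$, let $\zeta_U$ be the interior variable of $z$ on $U$. By Lemma 4.1(1), the signal on $U$ has the law of $\mathbb E[z\mid\zeta_U]$. The intervals fall into $4L$ families of disjoint intervals. Within one family the $\zeta_U$ are independent, so the covariances of the $\mathbb E[z\mid\zeta_U]$ sum to at most $\operatorname{Cov}(z)$. Only intervals in $[0,\infty)$ meet $[4L,T]$. Thus $z'$ satisfies the hypothesis of Lemma A.2.

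The window of $Z_t^\ell$ lies inside at least $2L$ of the intervals $U$. For each of these, Lemma 4.1(2) shows that the interior variables of the windows in $\pi$ are linear functions of $\zeta_U$. They are independent, so
$$
\mathbb E\big\|\mathbb E[XZ^\ell_t\mid\zeta_U]\big\|^2\ge\sum_{W\in\pi}\|X_WJ_{|W|}\|_{\mathsf F}^2 .
$$
Hence $\operatorname{tr}(X\Sigma'X^\top)$ is at least half of this sum, and Lemma A.2 gives the main inequality.

For $N_k$, take $\pi=\{[L,L+k)\}$ and minimize over the other lags. The upper bound on $V$ follows from (4) and Theorem D.1. ∎

*Proof of Lemma 4.3(1).* We build a scalar filter that is close to the identity and shortens the memory of $z$ to $L$.

Let $k=L/(K'\Lambda)$ for a large absolute constant $K'$. Then $6n\le k\le T$. Put $\varrho=e^{3/k}$ and $\mathsf A_1=e^{-2/T}\mathsf A$. By (4), $\sum_j\|\mathsf A_1^j\|\le e^{K\Lambda}$, and the eigenvalues $\mu_1,\dots,\mu_n$ of $\mathsf A_1$ lie in the open unit disc. Define
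$$
\tilde q(\theta)=\prod_{j=1}^n\frac{1-\mu_j\theta}{1-\mu_j\theta/\varrho^2},\qquad\beta(\tau)=\prod_{j=1}^n\frac{\tau-\mu_j}{1-\bar\mu_j\tau}.
$$
For $|\theta|=\varrho$ we have $|\theta-\bar\mu_j|=\varrho|1-\mu_j\theta/\varrho^2|$. Hence $|\tilde q(\theta)|=\varrho^n|\beta(1/\theta)|\le e^{3n/k}\le2$.

For such $\theta$, the function $g(\tau)=(\beta(1/\theta)-\beta(\tau))/(1-\theta\tau)$ is analytic on the closed unit disc. It is bounded there by $2/(\varrho-1)\le T$, and so are its Taylor coefficients. Thus $\|g(\mathsf A_1)\|\le e^{K\Lambda}$. By Cayley–Hamilton, $\beta(\mathsf A_1)=0$, so $g(\mathsf A_1)=\beta(1/\theta)(I-\theta\mathsf A_1)^{-1}$.

The function $\tilde q(\theta)(I-\theta\mathsf A_1)^{-1}$ is analytic for $|\theta|\le\varrho$, because the numerator of $\tilde q$ is $\det(I-\theta\mathsf A_1)$. By the maximum principle, it is bounded there by $e^{K\Lambda}$.

Let $q(\theta)=\tilde q(e^{2/T}\theta)=\sum_jq_j\theta^j$. The coefficients are real and $q_0=1$. By Parseval, $\sum_{j\ge1}q_j^2\le e^{6n/k}-1\le12n/k$, which is the required bound.

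Write $z=h*w$, where $h(\theta)=\mathsf D+\theta\mathsf C(I-\theta\mathsf A)^{-1}\mathsf B$. Cauchy's estimate on $|\theta|=e^{1/k}$ gives
$$
\gamma:=\sum_{j\ge L}\big(|q_j|+\|(q*h)_j\|\big)\le e^{(K-K')\Lambda},
$$
where $K$ does not depend on $K'$.

Let $z'=((q*h)\mathbb 1_{[0,L)})*w$, which is stationary from time $L$ on. Since $q$ is scalar, $q*h*w=h*(q*w)$, and $\operatorname{Cov}(q*w)\preceq4I$. By (4), on $[0,T]$,
$$
\operatorname{Cov}(z')\preceq8\operatorname{Cov}(z)+2\gamma^2I\preceq9\operatorname{Cov}(z).
$$
Lemma A.2 applied to $z'/3$ gives $V\succeq cT(\Sigma'+e^{-K\Lambda}I)$, where $\Sigma'$ is the covariance of a length-$L$ window of $z'$. Finally, $\bar Z_t$ differs from such a window by a vector with covariance at most $\gamma^2e^{K\Lambda}I$. For large $K'$, this gives $\operatorname{Cov}(\bar Z_t)\preceq KV/T$. ∎

### A.2 Upper bounding the noise

Write $\bar e_t=R^{-1/2}e_t$. These are independent gaussian vectors with covariance between $I$ and $2I$, and $\bar e_t$ is independent of $\mathcal F_t$. Sums over $t$ in this subsection run over $\mathcal T_1$.

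Fix a unit vector $g\in\mathbb R^{d_y}$ and a subspace $\mathcal B\subseteq\mathbb R^{Lp}$. Apply Theorem D.3 to the projection of $Z_t$ onto $\mathcal B$, with $\mu=e^{-K\Lambda}$. On the event of Corollary A.3, except with probability $\delta'$,
$$
\Big(\sum_t\langle g,\bar e_t\rangle\,v^\top Z_t\Big)^2\le K\big(\Lambda\dim\mathcal B+\log(1/\delta')\big)\,v^\top Vv\qquad\text{for all }v\in\mathcal B. \tag{10}
$$

*Proof of Lemma 4.3(2).* Let $\mathbf E$ and $\mathbf B$ have columns $\bar e_t$ and $R^{-1/2}b_t$. Let $\Pi$ project onto the row space of the matrix with columns $Z_t$. The least squares residuals, multiplied by $R^{-1/2}$, form the matrix
$$
\mathbf E-\mathbf E\Pi+\mathbf B(I-\Pi).
$$
Since $T\ge K(d_y+\Lambda)$, Bernstein's inequality on a $1/4$-net of the sphere shows that whp $\frac2T\mathbf E\mathbf E^\top$ is within $1/4$ of its mean. So the singular values of $\sqrt{2/T}\,\mathbf E$ lie in $[0.8,1.5]$.

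Apply (10) with $\mathcal B=\mathbb R^{Lp}$ and $g$ in the same net. This gives $\|\mathbf E\Pi\|^2\le KLp\Lambda$. Lemma 4.2 gives $\|\mathbf B\|^2=O(T\varepsilon^2)$. Both are at most $T/200$. So the residual matrix, scaled by $\sqrt{2/T}$, has singular values in $[1/2,2]$. ∎

For $W=[j,j+\ell)$, let $G_W=\sum_t\bar e_t(\zeta^\ell_{t-j})^\top$. Let $G_\ell$ be the vertical stack of the $G_W$ with $W\in\mathcal W_\ell$.

**Lemma A.4.** *Whp, $\|G_\ell\|\le K\Lambda\sqrt{T\ell p}$ at every scale $\ell$.*

*Proof.* Let $\Xi_t$ have rows $(\zeta^\ell_{t-j})^\top$ for $[j,j+\ell)\in\mathcal W_\ell$. It is $\mathcal F_t$-measurable, and $G_\ell=\sum_t\Xi_t\otimes\bar e_t$. The two variance terms in Theorem D.1 are at most
$$
2d_y\Big\|\sum_t\Xi_t^\top\Xi_t\Big\|\qquad\text{and}\qquad2\Big\|\sum_t\Xi_t\Xi_t^\top\Big\|.
$$
By Lemma A.1 for each $j$, the first is whp at most $KT\ell p$.

The second equals $2\|\Xi\|^2$, where the gaussian matrix $\Xi$ consists of the $\Xi_t$ side by side. Thinness gives $\|\mathbb E\,\Xi\Xi^\top\|\le T\cdot2\ell p$ and $\|\mathbb E\,\Xi^\top\Xi\|\le2\ell\cdot2\ell$. So Theorem D.1 gives $\|\Xi\|^2\le KT\ell p\Lambda$ whp. Now apply Theorem D.1 to $G_\ell$. ∎

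*Proof of Lemma 4.3(3).* We split the lags by a randomly shifted dyadic partition. Draw $r$ uniformly from $[0,L)$. Call $[j,j+\ell)$ *aligned* if $\ell$ is a power of two dividing $j+r$. The maximal aligned subintervals of $[0,L)$ form a partition $\pi$.

A member of length $\ell$ lies in $\mathcal W_\ell$, since otherwise its dyadic parent would fit in $[0,L)$. So there are at most two members of each length, and $|\pi|\le K\Lambda$. A fixed interval of length $\ell$ belongs to $\pi$ with probability at most $1/\ell$.

Define the interior part $X^\pi$ of $X$ by $X^\pi_W=X_WJ_{|W|}E_{|W|}$ for $W\in\pi$.

*The remainder.* By Lemma 4.1, the rows of $X^\pi$ lie in $\mathcal I_L$, and $\mathbb E\|X^\pi Z_t\|^2=\sum_{W\in\pi}\|X_WJ_{|W|}\|_{\mathsf F}^2$ for every fixed $X$. Lemma A.1 for $\zeta^L$ and Corollary A.3 then give $\|X^\pi\|_V\le K\|X\|_V$ for all $X$ and $\pi$.

Since $E_\ell J_\ell=I$, the rows of $X-X^\pi$ lie in
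$$
\mathcal B_\pi=\{v:v_W^\top J_{|W|}=0\text{ for all }W\in\pi\}.
$$
This subspace does not depend on the data, and its dimension is at most $2n|\pi|\le Kd\Lambda$. Apply (10) for each output coordinate and each of the $L$ values of $r$. By Cauchy–Schwarz,
$$
\sum_t\langle\bar e_t,(X-X^\pi)Z_t\rangle\le K\Lambda\sqrt{dp}\,\|X\|_V. \tag{11}
$$

*The interior part.* Average over $r$ and use the duality of the operator and nuclear norms:
$$
\mathbb E_r\sum_t\langle\bar e_t,X^\pi Z_t\rangle=\sum_\ell\sum_{W\in\mathcal W_\ell}\mathbb P(W\in\pi)\langle G_W,X_WJ_\ell\rangle\le\sum_\ell\frac1\ell\|G_\ell\|\,\|H_\ell(X)J_\ell\|_* .
$$
Corollary A.3 gives $\|N_\ell^{-1/2}J_\ell\|\le K/\sqrt T$. With Lemma A.4, the last sum is therefore at most $K\Lambda\sqrt p\operatorname{pen}(X)$. Add the average of (11) over $r$. ∎

## B Improved rates for prediction

This appendix proves Theorem 2.2(b). Sums run over $T\le t<2T$, and $\Phi_T=0$.

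**Lemma B.1.** *Whp, $\phi_t\phi_t^\top\preceq I+\Phi_t$ for all $t$. Moreover, $\|\Phi_{2T}\|\le e^{K\Lambda}$, and at most $2n$ eigenvalues of $\Phi_{2T}$ exceed 8.*

*Proof.* Let $V_t=\sum_{T/2\le s<t}Z_sZ_s^\top$. The first claim says that $\|V_t^{-1/2}Z_t\|\le1$. Write $Z_t=\bar Z_t-\sum_{1\le j<L}q_jZ_{t-j}$.

Whp $\|\operatorname{Cov}(\bar Z_t)^{-1/2}\bar Z_t\|^2\le KLp\Lambda$. Lemma 4.3(1) then gives $\|V_t^{-1/2}\bar Z_t\|^2\le KLp\Lambda/T\le1/4$. The matrix with columns $V_t^{-1/2}Z_{t-j}$, $1\le j<L$, is a contraction. So the other term contributes at most $(\sum_{j\ge1}q_j^2)^{1/2}\le1/2$.

The norm bound follows from (4) and Corollary A.3. For $v\in\mathcal I_L$, Lemma A.1 on $\mathcal T_1$ and on $[T,2T)$ gives $\sum_t(v^\top Z_t)^2\le8v^\top Vv$. This subspace has codimension at most $2n$. ∎

**Lemma B.2.** *Let $\alpha_t=Q_t\phi_t$. On the event of Lemma B.1, $\sum_t\alpha_t\alpha_t^\top\preceq33I$, and the $\psi_t$ span a space of dimension at most $Kd\Lambda$.*

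*Proof.* By construction, $Q_t\Phi_tQ_t\preceq16I$. So $\alpha_t\alpha_t^\top\preceq17I$ and $Q_t\Phi_{t+1}Q_t\preceq33I$.

Let $v_1,\dots,v_r$ be the orthonormal eigenvectors removed, at times $t_1\le\dots\le t_r$. Put $f_i=(v_i^\top\alpha_t)_t$. Its entries equal $v_i^\top\phi_t$ up to time $t_i$ and vanish afterwards. Hence $16<\|f_i\|^2\le33$.

If $v$ lies in the range of $Q_{t_i}$ and is orthogonal to $v_i$, then
$$
\langle f_i,(v^\top\alpha_t)_t\rangle=\langle f_i,(v^\top\phi_t)_t\rangle=v_i^\top\Phi_{t_i+1}v=0. \tag{12}
$$
So $\sum_t\alpha_t\alpha_t^\top$ is block diagonal with respect to $v_1,\dots,v_r$ and the range of $Q_{2T}$. Every block has norm at most 33.

By (12), the $f_i$ are orthogonal, and the $r\times r$ matrix with entries $\langle f_i/\|f_i\|,(v_j^\top\phi_t)_t\rangle$ is triangular with diagonal entries above 4. This matrix is a compression of the matrix with rows $\phi_t^\top$. Its squared determinant is therefore at most the product of the $r$ largest eigenvalues of $\Phi_{2T}$. Thus $16^r\le8^re^{Kd\Lambda}$, so $r\le Kd\Lambda$. Every $\psi_t$ lies in the span of the $v_i$. ∎

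*Proof of Theorem 2.2(b).* Put $\lambda_t=\psi_t^\top U_t^{-1}\psi_t$. Since $\phi_t=\alpha_t+\psi_t$, the two lemmas give $I+\Phi_t\preceq67U_t$ and
$$
\psi_t\psi_t^\top\preceq2(I+\Phi_t)+34I\preceq168U_t .
$$
So $\lambda_t\le168$. They also give $\sum_t\lambda_t/(1+\lambda_t)\le\log\det U_{2T}\le Kd\Lambda^2$.

Let $Y=R^{-1/2}(P-\widehat P)V^{1/2}$ and $\tilde b_t=Y\alpha_t+R^{-1/2}b_t$. The whitened labels of the ridge regression are
$$
R^{-1/2}(y(t)-\widehat PZ_t)=Y\psi_t+\tilde b_t+\bar e_t .
$$
By Lemmas 4.2, 4.4 and B.2, $\|Y\|_{\mathsf F}^2+\sum_t\|\tilde b_t\|^2=O(T\varepsilon^2)$.

Let $\Delta_t=R^{-1/2}(y^*(t)-\widehat y(t))$. Completing the square shows that observation $t$ increases the minimum of the ridge objective by exactly $\|\Delta_t+\bar e_t\|^2/(1+\lambda_t)$. Evaluating the final objective at $Y$ gives
$$
\sum_t\frac{\|\Delta_t+\bar e_t\|^2}{1+\lambda_t}\le\|Y\|_{\mathsf F}^2+\sum_t\|\tilde b_t+\bar e_t\|^2 .
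$$
With $g_t=\tilde b_t-\Delta_t/(1+\lambda_t)$, this rearranges to
$$
\sum_t\frac{\|\Delta_t\|^2}{1+\lambda_t}\le O(T\varepsilon^2)+\sum_t\frac{\lambda_t}{1+\lambda_t}\|\bar e_t\|^2+2\sum_t\langle\bar e_t,g_t\rangle .
$$
Whp $\|\bar e_t\|^2\le Kp\Lambda$ for all $t$, so the middle term is at most $Kdp\Lambda^3$.

The vector $g_t$ is $\mathcal F_t$-measurable and $\operatorname{Cov}(\bar e_t)\preceq2I$. So $\exp\big(\frac18\sum_t\langle\bar e_t,g_t\rangle-\frac1{64}\sum_t\|g_t\|^2\big)$ has mean at most 1. By Markov's inequality, whp
$$
2\sum_t\langle\bar e_t,g_t\rangle\le\frac14\sum_t\|g_t\|^2+160\Lambda\le\frac12\sum_t\frac{\|\Delta_t\|^2}{1+\lambda_t}+O(T\varepsilon^2).
$$
Since $\lambda_t\le168$, we conclude that $\sum_t\|\Delta_t\|^2=O(T\varepsilon^2)$. The claim follows because $R_t\succeq R$. ∎

## C Lower bounds

The first bound is a standard parameter count; compare [Lee22, Theorem C.1].

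**Theorem C.1.** *Let $T\ge K_1dp\Lambda^4$. There is a distribution over systems of order $d$ with the following properties. The matrix $A$ is a shift, $D=0$, $\Sigma_x=0$, $\Sigma_y=I$, and each entry of $B$ and $C$ is $0$, $1$ or $N(0,1/T)$. Every estimator and every predictor satisfy*
$$
\mathbb E\|(\widetilde F-F^*)_{1:d}\|_{\mathsf F}^2\ge\frac{cdp}T,\qquad\mathbb E\,\frac1T\sum_{t=T}^{2T-1}\|\widehat y(t)-y^*(t)\|^2\ge\frac{cdp}T .
$$

*Proof.* If $d_y\ge d_u$, take $y(t)=\sum_{j=1}^d\vartheta_ju_1(t-j)+\eta(t)$ with $\vartheta_j\in\mathbb R^{d_y}$. Otherwise take $y_1(t)=\sum_{j=1}^d\vartheta_j^\top u(t-j)+\eta_1(t)$ with $\vartheta_j\in\mathbb R^{d_u}$, and let the other outputs be pure noise. Both are realized with a $d\times d$ shift matrix.

In either case $y(t)=\Gamma_t\vartheta+\eta(t)$, where $\Gamma_t$ depends only on the inputs and $\vartheta$ has $k=d\max(d_u,d_y)$ entries. Draw $\vartheta\sim N(0,I/T)$. Given all data before time $2T$, its posterior covariance is $\Omega=(TI+\sum_{t<2T}\Gamma_t^\top\Gamma_t)^{-1}$. The two risks are at least
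$$
\mathbb E\operatorname{tr}\Omega\qquad\text{and}\qquad\frac1T\,\mathbb E\operatorname{tr}\Big(\Omega\sum_{t=T}^{2T-1}\Gamma_t^\top\Gamma_t\Big).
$$
By Markov's inequality, with probability at least $1/2$ we have $\operatorname{tr}\Omega^{-1}\le6kT$, and then $\operatorname{tr}\Omega\ge k/(6T)$. Windows of $d$ inputs form a $d$-thin sequence. So by Lemma A.1, whp the last sum is at least $(T/2)I$. Both bounds follow. ∎

The second bound shows that under process noise no estimator, including maximum likelihood, has a memory-free rate in the unweighted $\mathcal H_2$ norm.

**Theorem C.2.** *Let $3\le m\le T$. For every estimator using $T$ samples, there is a system of the form (3), with $a\in[1-2/m,1-1/m]$, on which $\|\widetilde F-F^*\|_{\mathsf F}\ge m/(60\sqrt T)$ with probability at least $1/4$.*

*Proof.* Let $a_0=1-1/m$, $\gamma=1/(2\sqrt{mT})$ and $a_1=a_0-\gamma$. Reveal the states to the estimator. Under $a_0$ we have $\mathbb Ex(t)^2\le2m$. So the KL divergence between the two laws is at most $\frac12\gamma^2\cdot2mT=1/4$. By Pinsker's inequality, their total variation distance is less than $1/2$.

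For $1\le t\le m$,
$$
a_0^t-a_1^t\ge t\gamma\Big(1-\frac3{2m}\Big)^m\ge\frac{t\gamma}8 .
$$
So the two impulse responses are at distance at least $\gamma m^{3/2}/(8\sqrt3)\ge m/(30\sqrt T)$. Under one of the two systems, the estimator errs by at least half of this with probability at least $1/4$. ∎

## D Concentration bounds

**Theorem D.1** ([Tro12, Theorem 1.5]; for predictable coefficients, [Tro11, Theorem 2.3] applied to the self-adjoint dilation). *Let $G=\sum_i\gamma_iA_i$ be a finite sum. Suppose each $A_i\in\mathbb R^{m_1\times m_2}$ is determined by the past and each $\gamma_i$ is standard gaussian given the past. Then for all $s,v>0$,*
$$
\mathbb P\Big(\|G\|\ge s,\ \max\Big\{\Big\|\sum_iA_iA_i^\top\Big\|,\Big\|\sum_iA_i^\top A_i\Big\|\Big\}\le v\Big)\le(m_1+m_2)e^{-s^2/(2v)} .
$$
*In particular, a centered gaussian matrix or vector with dimensions at most $e^{K\Lambda}$ satisfies $\|G\|^2\le K\Lambda\max\{\|\mathbb EGG^\top\|,\|\mathbb EG^\top G\|\}$ whp.*

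**Theorem D.2** (Matrix Chernoff, [Tro12, Theorem 1.1]). *Let $Y_i$ be independent positive semidefinite $N\times N$ matrices of norm at most $b$. Let $\mu_-$ and $\mu_+$ be the smallest and largest eigenvalues of $\sum_i\mathbb EY_i$. With probability at least $1-2Ne^{-c\mu_-/b}$, all eigenvalues of $\sum_iY_i$ lie in $[\frac23\mu_-,\frac43\mu_+]$.*

**Theorem D.3** (Self-normalized bound, [APS11, Theorem 1]). *Let $a_t$ be predictable vectors, and let $\gamma_t$ be conditionally centered gaussian with variance at most 2. For $\mu>0$, put $U=\mu I+\sum_ta_ta_t^\top$. With probability at least $1-\delta'$,*
$$
\Big\|U^{-1/2}\sum_t\gamma_ta_t\Big\|^2\le2\log\det(U/\mu)+4\log(1/\delta').
$$
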